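# On the Limits of Efficient Teachability, Without Computing Majority

Claude

*Autonomous unpublished manuscript*

**Keywords:** computational learning theory, teaching dimension, monotone formulae, amplification

## 1 Introduction

Goldman and Kearns [3] measure the cost of teaching a concept by the number of labeled examples needed to single it out from its class. They asked whether this cost is polynomial for small monotone circuits, and whether optimal teaching can be computationally hard for a natural class. Servedio [10] settled both questions.

The main lower bound of [10] says that monotone formulae of size $O(n^{5.3})$ have exponential teaching dimension. The bound proved there is $\binom{n}{n/2-1}=\Theta(2^n/\sqrt n)$, which is the largest order possible for a class of monotone functions. Nearly all of the work lies in one citation: Valiant's theorem [12] that majority has monotone formulae of size $O(n^{5.3})$.

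If a smaller exponent is acceptable, an easy argument is already known. Angluin's membership query lower bound for monotone DNF [1] gives teaching dimension $2^{n/2}$; see also Lee, Servedio and Wan [8] on teaching monotone DNF. We recall that argument in Section 2.3 and do not claim to shorten it. For the full bound $\Theta(2^n/\sqrt n)$, the only earlier proof we know is the one through Valiant's theorem.

In this note we prove the full bound directly, without citing any result. The target concept need not compute majority. It only has to agree with majority on most points of two adjacent layers of the cube, and a one-line inequality about odds shows that a small random formula does so. In Section 2 we obtain the following.

- Monotone formulae of size $O(n^4)$ have teaching dimension at least $\binom{n}{n/2-1}$. This is exactly the bound of [10], for a smaller class.
- Monotone formulae of size $O(k(n)^4)$ have superpolynomial teaching dimension whenever $k(n)=\omega(\log n)$.

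Amplification by repeated composition goes back to Moore and Shannon [9], and applying it to randomly chosen variables is Valiant's idea. Trees of small majority gates were used in this way by Gupta and Mahajan [5] and by Goldreich [4], whose ternary tree we use. Our contribution is the weaker requirement on the tree and the short analysis that it permits.

Section 3 treats the other result of [10], NP-hardness for intersections of two halfspaces. The gain there is more modest: we keep the plan of the reduction and replace its geometric lemma by a single identity.

### 1.1 Definitions

A *concept class* $C$ is a set of Boolean functions on $\{0,1\}^n$. A *teaching sequence* for $c\in C$ is a list of points, labeled by $c$, such that every other member of $C$ disagrees with $c$ somewhere on the list. The *specification number* of $c$ is the least length of such a list. The *teaching dimension* $TD(C)$ is the largest specification number of a member of $C$.

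A *monotone formula* is built from variables using $\wedge$ and $\vee$, and its *size* is the number of occurrences of variables. The *weight* of a point is its number of 1s, and its *upper neighbors* are the points obtained by changing one 0 to a 1. A point $b$ is a *maximal false point* of a monotone function $f$ if $f$ is 0 at $b$ and 1 at all upper neighbors of $b$. An event of probability $p<1$ has *odds* $p/(1-p)$.

## 2 Large Teaching Dimension from a Random Formula

### 2.1 Examples that cannot be omitted

Let $f$ be a monotone function of $x_1,\dots,x_k$, where $k\le n$. Let $b\in\{0,1\}^k$ be a maximal false point of $f$, and put

$$T_b=\bigwedge_{i:\,b_i=1}x_i .$$

On $\{0,1\}^k$, the monomial $T_b$ accepts $b$ and the points strictly above $b$, and $f$ already accepts the latter. So on $\{0,1\}^n$, the functions $f$ and $f\vee T_b$ differ exactly at the points whose first $k$ coordinates are $b$. These sets of points are disjoint for different $b$.

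Hence, if $f$ has $N$ maximal false points $b$, and a class $C$ contains $f$ and the corresponding $N$ functions $f\vee T_b$, then

$$TD(C)\ge N. \tag{1}$$

This is the usual way to force examples into a teaching sequence [2, 3, 10]. It remains to find a small formula with many maximal false points.

### 2.2 The lower bound

**Lemma 1** *If three independent events each have odds $r\ge1$, then the event that at least two of them occur has odds at least $r^{3/2}$.*

**Proof:** Let each event have probability $p$, and put $q=1-p$. The odds in question are

$$\frac{p^3+3p^2q}{3pq^2+q^3}=\frac{r^3+3r^2}{3r+1}=r^{3/2}\left(1+\frac{(\sqrt r-1)^3}{3r+1}\right)\ge r^{3/2}. \qquad ■$$

Let $k=2m$ with $m\ge1$. Choose $F_0$ uniformly from the $2m+1$ expressions $x_1,\dots,x_{2m},0$. Let $F_{h+1}$ be the majority of three independent copies $F,F',F''$ of $F_h$, written as

$$F_{h+1}=(F\wedge F')\vee\big((F\vee F')\wedge F''\big).$$

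Then $F_h$ has size at most $5^h$.

Call the value 0 *correct* at points of weight $m$, and the value 1 *correct* at points of weight $m+1$. Fix a point of either kind. Exactly $m+1$ of the $2m+1$ choices for $F_0$ are correct there, so $F_0$ is correct with odds $1+1/m$. By Lemma 1 and induction, $F_h$ is correct there with odds at least

$$(1+1/m)^{(3/2)^h}.$$

Take the least $h$ with $(3/2)^h\ge 2m\log_2(m+1)$. Since $(1+1/m)^m\ge2$, these odds are at least $(m+1)^2$. So $F_h$ errs at the fixed point with probability less than $1/(m+1)^2$.

A point of weight $m$ is a maximal false point of $F_h$ if $F_h$ is correct at that point and at its $m$ upper neighbors. By the union bound, this has probability at least $1-1/(m+1)$. Taking expectations, some outcome $f$ of $F_h$ has at least

$$\frac{m}{m+1}\binom{2m}{m}=\binom{2m}{m-1}$$

maximal false points of weight $m$.

This $f$ is not constant, so its leaves labeled 0 can be simplified away without increasing its size. Put $\alpha=\log_{3/2}5$. Then $\alpha<4$, because $(3/2)^4=81/16>5$. Thus $f$ and all the formulae $f\vee T_b$ have size at most

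$$5^h+m=O\big((k\log k)^\alpha\big)=O(k^4).$$

Applying (1) gives

**Theorem 2** *There is an absolute constant $K$ such that, for every even $k$ with $2\le k\le n$, the class of monotone formulae of size at most $Kk^4$ over $x_1,\dots,x_n$ has teaching dimension at least $\binom{k}{k/2-1}=\Theta(2^k/\sqrt k)$.*

Enlarging a class cannot lower its teaching dimension. So the choice $k=2\lfloor n/2\rfloor$ proves Theorem 1 of [10], with the same numerical bound.

If instead $k$ is the largest even integer not exceeding $\min(k(n),n)$, where $k(n)=\omega(\log n)$, then the bound is $n^{\omega(1)}$. This gives the following strengthening of Theorem 2 of [10].

**Theorem 3** *If $k(n)=\omega(\log n)$, then monotone formulae of size $O(k(n)^4)$ over $x_1,\dots,x_n$ have teaching dimension $n^{\omega(1)}$.*

### 2.3 Discussion

To compute majority exactly, Valiant's proof drives the error at each input below $2^{-n}$. It follows the error through separate regimes, first growing a small bias geometrically and then repeatedly squaring a small error. The exponent 5.3 also depends on a particular AND-OR amplifier with an irrational fixed point. Goldreich's simpler tree [4] has depth $2.71\log_2 n$, which at five occurrences per gate gives size about $n^{6.3}$, too large for the theorem.

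Our union bound covers $m+1$ points instead of $2^n$, so an inverse polynomial error is enough. This is why one inequality, applied unchanged at every level, stays within the size bound.

The bound of Theorem 2 for $k=n$ is optimal up to a factor $2+4/n$. Indeed, the minimal true points and maximal false points of a monotone function determine it among all monotone functions. Each of these two sets is an antichain, and by Sperner's theorem [11] an antichain in $\{0,1\}^n$ has at most $\binom{n}{n/2}$ elements.

Two further lower bounds in [10] assert only superpolynomial growth, and for these Angluin's family [1] suffices. The formula

$$f=x_1x_2\vee x_3x_4\vee\dots\vee x_{k-1}x_k$$

has $2^{k/2}$ maximal false points, namely those with exactly one 1 in each pair. Each $f\vee T_b$ is a monotone DNF of size $3k/2$. All these functions depend only on the first $k$ variables, so they also lie in $k$-CNF $\cap$ $k$-DNF. Finally, as observed in [3], the membership queries that an exact learner makes on a target form a teaching sequence for it, since no other concept may be consistent with the answers. Choosing $k$ as for Theorem 3 and applying (1), we have

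**Theorem 4** *Let $k(n)=\omega(\log n)$. Then monotone DNF of size $O(k(n))$ have teaching dimension $n^{\omega(1)}$, and hence so do monotone formulae of depth 3 and size $2^{O(\sqrt{k(n)}\log k(n))}$. Moreover, exactly learning $k(n)$-CNF $\cap$ $k(n)$-DNF takes $n^{\omega(1)}$ membership queries.*

This contains Theorems 3 and 4 of [10]. Disjoint terms cannot give the bound of Theorem 2, however. Terms of widths $w_1,w_2,\dots$ on disjoint sets of variables yield only $\prod_i w_i\le\prod_i 3^{w_i/3}\le3^{k/3}$ maximal false points.

## 3 Hardness of Computing the Specification Number

We turn to the second question of Goldman and Kearns, which concerns the complexity of optimal teaching in a fixed natural class.

### 3.1 Two Halfspaces

A *halfspace* is a set $\{x\in\{0,1\}^d:\ell(x)\ge0\}$ with $\ell$ affine. We identify sets with their characteristic functions. The problem studied in [10] is:

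**SNIH**

**Instance:** The coefficients of two halfspaces $h_1,h_2$ over $\{0,1\}^d$, and an integer $k\le2^d$.

**Question:** Among intersections of two halfspaces, does $h_1\cap h_2$ have specification number at most $k$?

As in [10], we append three variables to a linear equation and ask whether the teacher can omit even one example. The last step of the proof is a parallelogram identity, of the kind familiar from Jeroslow's bound on the number of inequalities needed to define parity [6].

**Theorem 5** *SNIH is NP-hard.*

**Proof:** We start from the following NP-hard problem [7].

**SUBSET SUM**

**Instance:** Integers $a_1,\dots,a_n,t$.

**Question:** Does some $z\in\{0,1\}^n$ satisfy $a\cdot z=t$?

Put $d=n+3$ and $k=2^d-1$, and let

$$c=\{(x,y)\in\{0,1\}^n\times\{0,1\}^3:\ 3a\cdot x+y_1+y_2+y_3=3t+1\}.$$

An equation is a pair of inequalities, so $c$ is an intersection of two halfspaces, and these can be written down in polynomial time. Reducing modulo 3 shows that $(x,y)\in c$ exactly when $y$ has weight 1 and $a\cdot x=t$.

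If there is no solution, then $c$ is empty. Every singleton $\{p\}$ is a halfspace, because Hamming distance from $p$ is affine on the cube. So a teaching sequence for $c$ must list all $2^d$ points.

If $z$ is a solution, list every point except $(z,111)$. Let $g$ be an intersection of two halfspaces that agrees with $c$ on this list. One of its halfspaces, say $\ell\ge0$, excludes two of the three negative examples $(z,110),(z,101),(z,011)$. By symmetry, suppose it excludes the first two. It contains the positive example $(z,100)$, so

$$\ell(z,111)=\ell(z,110)+\ell(z,101)-\ell(z,100)<0 .$$

Thus $g$ also agrees with $c$ at the omitted point, and the list is a teaching sequence of length $k$. ■
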